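# TILT STABILITY OF PROX-REGULAR FUNCTIONS IS CHARACTERIZED BY THE COMBINED SECOND-ORDER SUBDIFFERENTIAL EXACTLY IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia characterized tilt-stable local minimizers of prox-regular and subdifferentially continuous functions on Hilbert spaces by uniform positive-definiteness of the combined second-order subdifferential near the reference point. We show that their theorem, with test directions taken from the space itself, holds in a Banach space if and only if that space is Asplund. In every Asplund space the characterization is valid with the exact modulus, and directions from the bidual give an equivalent test. Subdifferential continuity can be dropped if the subdifferential graph is also localized by function values. Every non-Asplund space carries a prox-regular and subdifferentially continuous function that passes the test with every modulus at a stationary point which is not a local minimizer. The positive result rests on a construction of regular normals to subdifferential graphs that requires no assumption on the dual space.

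## 1 Introduction

A local minimizer is *tilt-stable* if it responds in a single-valued and Lipschitzian way to small linear perturbations of the objective. Poliquin and Rockafellar [14] introduced this notion. For prox-regular and subdifferentially continuous functions on $\mathbb R^n$ they characterized it by positive-definiteness of the generalized Hessian. Mordukhovich and Nghia [11, Theorem 4.3] obtained a quantitative counterpart for such functions on a Hilbert space $X$. Namely, a stationary point $\bar x$ is tilt-stable with modulus $\kappa$ if and only if
$$\langle u^*,u\rangle\ge\kappa^{-1}\|u\|^2\quad\text{whenever }u\in X,\ u^*\in\breve\partial^2f(x,v)(u),\tag{1.1}$$
for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Here $\breve\partial^2f$ is the *combined second-order subdifferential*, that is, the regular coderivative of $\partial f$.

The first-order results of [11] are set in Asplund spaces, but the proof of this characterization uses resolvents and Moreau envelopes in Hilbert spaces. The later coderivative characterizations of tilt stability known to us also remain in Hilbert or Euclidean spaces. Drusvyatskiy, Mordukhovich and Nghia [3] related them to metric regularity of $\partial f$. Khanh, Khoa, Mordukhovich and Phat [6] studied variational convexity in Banach spaces, with second-order tests in Hilbert spaces. In finite dimensions, subdifferential continuity was removed by Gfrerer [5]; see also [7] and the recent developments in [1, 12, 16]. On Banach spaces, Zheng and Zhu [18] gave a second-order sufficient condition for a related stability property of convex functions.

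This paper identifies the exact range of validity of (1.1).

- If $X$ is Asplund and $f$ is prox-regular at $\bar x$ for $0$, then (1.1) characterizes tilt stability with modulus $\kappa$ (Theorem 4.2). Without subdifferential continuity, the graph of $\partial f$ is localized by function values as in [5, 7].
- If $X$ is not Asplund, then (1.1) does not even imply local minimality, already for prox-regular and subdifferentially continuous functions (Theorem 5.1).

The difficulty in the first statement is to show that there are enough elements of $\breve\partial^2f$ for (1.1) to carry information. These elements are regular normals to a subset of $X\times X^*$. The usual existence theorems for regular normals need the product to be Asplund. This is so for reflexive $X$, but not for $X=c_0$. We therefore start from approximate normals and improve their accuracy by repeated averaging. Convergence is forced by successive nearly extremal choices, an idea taken from the work of Preiss [15], Lindenstrauss and Preiss [8], and Lindenstrauss, Preiss and Tišer [9] on Fréchet differentiability of Lipschitz functions. The counterexample is built on Stegall's construction [17].

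Section 2 collects definitions and tools. Section 3 contains the construction of regular normals, which leads to an exact formula for the local modulus of convexity. Section 4 proves the characterization of tilt stability, and Section 5 shows that the Asplund assumption is necessary. Three technical lemmas are deferred to Section 6.

All spaces are real, nonzero and Banach. Products carry the sum norm, and $\mathbb B_\varrho(\cdot)$ denotes a closed ball. Points of $X\times X^*$ are written $z=(x,v)$, $z'=(x',v')$, $z_1=(x_1,v_1)$, and so on. A space is *Asplund* if each of its separable subspaces has a separable dual.

## 2 Basic Definitions and Preliminaries

Let $f\colon X\to(-\infty,\infty]$ be proper and lower semicontinuous (l.s.c.). For $x\in\operatorname{dom}f$ and $z=(x,v)$ put
$$D(z,y):=f(y)-f(x)-\langle v,y-x\rangle .$$
We write $v\in\widehat\partial_\varepsilon f(x)$ if $\liminf_{y\to x}D(z,y)/\|y-x\|\ge-\varepsilon$. The *regular subdifferential* is $\widehat\partial f:=\widehat\partial_0f$. The *limiting subdifferential* $\partial f(x)$ consists of the weak* limits of sequences $v_k\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. Outside Asplund spaces one usually allows $v_k\in\widehat\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\downarrow0$; see [10]. Our results hold under either convention.

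**Definition 2.1 (tilt stability, [14]).** *A point $\bar x\in\operatorname{dom}f$ is a tilt-stable local minimizer of $f$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping*
$$M_\gamma(v):=\operatorname{argmin}\{f(x)-\langle v,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}$$
*is single-valued and Lipschitz continuous with constant $\kappa$ near $0\in X^*$, and $M_\gamma(0)=\bar x$.*

Suppose that $0\in\partial f(\bar x)$. Put $\bar z:=(\bar x,0)$ and
$$G_\delta:=\{(x,v)\in\operatorname{gph}\partial f\mid \|x-\bar x\|<\delta,\ \|v\|<\delta,\ |f(x)-f(\bar x)|<\delta\}.$$
The function $f$ is *prox-regular* at $\bar x$ for $0$ [13] if there are $r\ge1$ and $\bar\delta>0$ such that
$$D(z,y)\ge-\tfrac r2\|y-x\|^2\quad\text{for all }z\in G:=G_{\bar\delta}\text{ and }\|y-\bar x\|<\bar\delta.\tag{2.1}$$
It is *subdifferentially continuous* at $\bar x$ for $0$ if $f(x)\to f(\bar x)$ as $z\to\bar z$ in $\operatorname{gph}\partial f$. Except in Section 5, we assume (2.1) and keep $r,\bar\delta,G$ fixed.

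**Definition 2.2 (combined second-order subdifferential).** *For $z\in G$, $u\in X^{**}$ and $u^*\in X^*$, we write $u^*\in\breve\partial^2f(z)(u)$ if*
$$\langle u^*,x'-x\rangle-\langle u,v'-v\rangle\le o(\|z'-z\|)\quad\text{as }z'\to z,\ z'\in G.$$

Under subdifferential continuity, $G$ and $\operatorname{gph}\partial f$ coincide near $\bar z$, and there this is the construction of [11, Definition 2.3]. In general it is the $f$-attentive version used in [5, 7].

For $z,z'\in G$, direct calculation gives
$$D(z',y)=D(z,y)+\langle v'-v,x-y\rangle+D(z',x),\qquad D(z',x)+D(z,x')=\langle v'-v,x'-x\rangle.\tag{2.2}$$
The second identity and (2.1) yield
$$|D(z',x)|\le r\|z'-z\|^2.\tag{2.3}$$
In particular, $z\mapsto f(x)$ is continuous on $G$. Hence the sets $G_\delta$ with $\delta\le\bar\delta$ are open in $G$ and form a neighborhood base of $\bar z$ in $G$.

Call a closed ball $W\subset X\times X^*$ *admissible* if $G\cap W$ is closed in the norm$\times$weak* topology. Every closed ball inside an admissible ball is admissible.

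**Lemma 2.3 (local closedness).** *All sufficiently small closed balls centered at a given point of $G$ are admissible.*

**Proof.** For such a ball $W$ we have $G\cap W\subset G_\delta$ with some $\delta<\bar\delta$. Let a net $(x_\iota,v_\iota)$ in $G\cap W$ converge to $(x,v)$. Lower semicontinuity and (2.1) with $y=x$ give $f(x_\iota)\to f(x)$. The net $v_\iota$ is bounded, so (2.1) passes to the limit and gives $v\in\widehat\partial f(x)$. Thus $(x,v)\in G\cap W$. △

The Asplund property enters only through the next result. Part (i) is Fabian's fuzzy sum rule [4]; see [10, Lemma 2.32]. Part (ii) follows by applying (i) at a point given by Ekeland's variational principle.

**Lemma 2.4 (approximate Fermat rule).** *Let $Y$ be Asplund, let $\varphi\colon Y\to(-\infty,\infty]$ be l.s.c., and let $\nu>0$.*

**(i)** *Let $\psi$ be convex and continuous near a local minimizer $y_0\in\operatorname{dom}\varphi$ of $\varphi+\psi$. Then there are $y_1,y_2\in\mathbb B_\nu(y_0)$, $p\in\widehat\partial\varphi(y_1)$ and $\xi\in\partial\psi(y_2)$ with $|\varphi(y_1)-\varphi(y_0)|\le\nu$ and $\|p+\xi\|\le\nu$.*

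**(ii)** *Let $\psi$ be convex and continuous on $Y$, and let $-\infty<\inf(\varphi+\psi)<c$. Then there are $y_1,y_2\in Y$, $p\in\widehat\partial\varphi(y_1)$ and $\xi\in\partial\psi(y_2)$ with $(\varphi+\psi)(y_1)<c$ and $\|p+\xi\|\le\nu$.*

## 3 Regular Normals to Subdifferential Graphs in Asplund Spaces

For $n=(u,u^*)\in X\times X^*$ and $z=(x,v)$ put
$$[n,z]:=\langle u^*,x\rangle-\langle v,u\rangle,\qquad Q(n):=\tfrac12\langle u^*,u\rangle .$$

**Definition 3.1 (approximate normals and states).** *The pair $n$ is an $\varepsilon$-normal at $z\in G$ on a set $W$ if*
$$[n,z'-z]\le\varepsilon\|z'-z\|\quad\text{for all }z'\in G\cap W.$$
*It is an $\varepsilon$-normal at $z$ if this holds on some neighborhood of $z$. A state is a quadruple $(z,n,\varepsilon,W)$ in which $0<\varepsilon\le\frac12$, the ball $W=\mathbb B_\varrho(z)$ is admissible, and $n$ is an $\varepsilon$-normal at $z\in G$ on $W$.*

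Thus, for $u\in X$, the inclusion $u^*\in\breve\partial^2f(z)(u)$ means that $(u,u^*)$ is an $\varepsilon$-normal at $z$ for every $\varepsilon>0$.

The next proposition decreases the tolerance $\varepsilon$ of a state. It also steers $u^*$ toward a prescribed functional $a$ and controls the change of $Q$.

**Proposition 3.2 (one move).** *Let $X$ be Asplund, $R\ge r$ and $\underline\varepsilon>0$. There are $\bar\theta\in(0,\frac12]$ and $\bar d>0$, depending only on $R,r,\underline\varepsilon$, with the following property. Take a state $(z,n,\varepsilon,\mathbb B_\varrho(z))$ with $\|n\|\le R$ and $\varepsilon\ge\underline\varepsilon$. Take also a control $(a,\beta)\in X^*\times(0,\infty)$ with $\|a\|+\beta\le R$, and $\theta\in(0,\bar\theta]$. Then there are a state $(z_+,n_+,\varepsilon_+,W_+)$ and a number $d\in[0,\bar d]$ such that:*

**(a)** *$\varepsilon_+=(1-\theta/2)\varepsilon$, $W_+\subset\mathbb B_{\varepsilon\varrho}(z)$, and $n$ is a $2\varepsilon$-normal at $z_+$ on $\mathbb B_\varrho(z)$;*

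**(b)** *$\|u_+-u\|=\theta d$, and $u_+^*=(1-2\theta)u^*+2\theta b$ for some $b$ with $\|b-a\|\le\beta+3d^{1/2}+rd$;*

**(c)** *$Q(n_+)+50R\varepsilon_++\theta d^{3/2}\le Q(n)+50R\varepsilon+\langle a,u_+-u\rangle-\beta\|u_+-u\|$.*

**Proof.** Define
$$\Pi(h):=2\beta\|h\|+4\|h\|^{3/2}+r\|h\|^2,\qquad P(w):=\langle u^*-2a,w-u\rangle+\Pi(w-u),$$
and put $m:=Q(n)+24R\varepsilon$. We have $P(w)\le20R\varepsilon$ whenever $\|w-u\|\le2\varepsilon$. By Lemma 6.2, for every small $\tau>0$ there is such a $w$ for which $y:=x-\tau w$ satisfies
$$\tau^{-2}D(z,y)+P(w)\le Q(n)+23R\varepsilon<m .$$
The growth condition (6.1) holds with a constant $L$ depending only on $R$ and $r$. The same is true of all the bounds required in Lemma 6.3(c).

Apply Lemma 6.3 with $\tau$ so small that $5L\tau/\varepsilon<\varepsilon\varrho$. It gives $z_+$ and $\hat n=(\hat u,\hat u^*)$. Put $n_+:=(1-\theta)n+\theta\hat n$, and let $W_+$ be a sufficiently small ball around $z_+$. Then (a) holds if $\bar\theta$ is small enough.

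Put $h:=\hat u-u$, $d:=\|h\|$ and $k:=\hat u^*-u^*$. Both $d$ and $\|k\|$ are bounded in terms of $R$ and $r$. Since $-\hat u^*\in\partial P(\hat u)$, we have $k=2(a-u^*)-\pi$ with $\pi\in\partial\Pi(h)$. Moreover,
$$\|\pi\|\le2\beta+6d^{1/2}+2rd,\qquad \Pi(h)-\tfrac12\langle\pi,h\rangle=\beta d+d^{3/2}.$$
This proves (b) with $b:=a-\pi/2$. It also gives
$$-P(\hat u)-\tfrac12\langle k,h\rangle=\langle a,h\rangle-\beta d-d^{3/2}.$$
Using $Q(\hat n)<m-P(\hat u)$, we obtain
$$\begin{aligned}Q(n_+)-Q(n)&=\theta\big(Q(\hat n)-Q(n)-\tfrac12\langle k,h\rangle\big)+\tfrac{\theta^2}2\langle k,h\rangle\\&\le\theta\big(24R\varepsilon+\langle a,h\rangle-\beta d-d^{3/2}\big)+\tfrac{\theta^2}2\langle k,h\rangle .\end{aligned}$$
For small $\bar\theta$ the last term is at most $\theta R\varepsilon$. Since $50R(\varepsilon-\varepsilon_+)=25R\theta\varepsilon$, assertion (c) follows. △

For $\hat z=(\hat x,\hat v)\in G$ define the *local modulus of convexity*
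$$\mu(\hat z):=\liminf_{\substack{z\to\hat z,\ z\in G\\ y\to\hat x,\ y\ne x}}\frac{2D(z,y)}{\|y-x\|^2}\in[-r,\infty].$$
For finite-dimensional formulas for moduli of this kind see [5, 16].

**Theorem 3.3 (exact formula for the modulus of convexity).** *Let $X$ be Asplund, and let $f$ be l.s.c. and prox-regular at $\bar x$ for $0$. Then for every $\hat z\in G$ we have, with $\inf\emptyset:=\infty$,*
$$\mu(\hat z)=\sup_{\eta>0}\ \inf\big\{\langle u^*,u\rangle\ \big|\ z\in G\cap\mathbb B_\eta(\hat z),\ u\in X,\ \|u\|=1,\ u^*\in\breve\partial^2f(z)(u)\big\}.$$

**Proof.** The inequality "$\le$" follows by applying Lemma 6.2 with arbitrarily small $\varepsilon$ to each pair $(u,u^*)$ on the right-hand side.

For the converse, let $\mu(\hat z)<2\alpha<\infty$ and $\eta\in(0,1)$. By positive homogeneity it suffices to find $z\in G\cap\mathbb B_\eta(\hat z)$ and $n=(u,u^*)\in X\times X^*$ with
$$u^*\in\breve\partial^2f(z)(u),\qquad \big|\|u\|-1\big|\le\eta,\qquad Q(n)\le\alpha+\eta.\tag{3.1}$$
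Note that $\alpha+r>0$. Fix the constants
$$K:=\frac{2(\alpha+r)}\eta,\qquad\gamma_0:=\alpha+\eta+5r,\qquad\delta_0:=\frac\eta2,\qquad\beta_0:=\frac{4\gamma_0}{\delta_0},$$
$$R:=2+K+r+4\beta_0+(3+r)(2\gamma_0+3),$$
and choose $\varepsilon_0\in(0,\frac12]$ with $50R\varepsilon_0<\eta$.

*Step 1: the initial state.* For a unit vector $w_0$ put $P(w):=K\|w-w_0\|+r\|w-w_0\|^2$. Condition (6.1) holds for $m=\alpha$ with a constant $L$ independent of $w_0$. Take an admissible ball $\mathbb B_{2\varrho}(\hat z)$ with $2\varrho\le\eta$. Since $\mu(\hat z)<2\alpha$, there are $\tilde z\in G\cap\mathbb B_\varrho(\hat z)$, a unit vector $w_0$ and $\tau>0$ such that $y:=\tilde x-\tau w_0$ satisfies
$$D(\tilde z,y)<\alpha\tau^2,\qquad\|y-\bar x\|<\bar\delta,\qquad5L\tau<\varepsilon_0\varrho .$$
Apply Lemma 6.3 at $\tilde z$ with $n=0$, $\varepsilon=\varepsilon_0$ and $\theta=1$. We get a state $(z_0,n_0,\varepsilon_0,W_0)$ with $W_0\subset\mathbb B_\eta(\hat z)$ and
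$$-u_0^*\in\partial P(u_0),\qquad P(u_0)<\alpha+\tfrac r2\|u_0\|^2,\qquad Q(n_0)<\alpha.$$
Since $\frac r2\|u_0\|^2\le r+r\|u_0-w_0\|^2$, it follows that $\|u_0-w_0\|<\eta/2$ and $\|u_0^*\|\le K+r$.

*Step 2: chains.* A *chain* $\sigma$ is a finite sequence of states $(z_i,n_i,\varepsilon_i,W_i)$, $0\le i\le l$, that starts at the initial state and satisfies $\|n_i\|\le R$. Consecutive states must be related by (a)–(c) of Proposition 3.2 for some control, some $\theta_i\in(0,\frac12]$ and some $d_i\ge0$. These data are part of the chain. Put
$$u(\sigma):=u_l,\qquad A(\sigma):=\sum_{i<l}\theta_id_i^{3/2},\qquad E(\sigma):=Q(n_l)+50R\varepsilon_l+A(\sigma).$$
Lemma 6.2 and (2.1) give $Q(n_l)+\varepsilon_l(R+2)\ge-\frac r2(\|u_l\|+1)^2$. Therefore
$$E(\sigma)\ge A(\sigma)-5r\quad\text{if }\|u(\sigma)\|\le2.\tag{3.2}$$
If all controls satisfy $\|a\|+\beta\le4\beta_0$, then (b) and the estimate $3d^{1/2}+rd\le(3+r)(1+d^{3/2})$ give
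$$\|u_l^*\|\le K+r+4\beta_0+(3+r)\big(1+2A(\sigma)\big).\tag{3.3}$$
The derivation of (3.3) uses only (b), and not the bound $\|n_l\|\le R$.

*Step 3: nearly extremal choices.* Put $\beta_j:=2^{-j}\beta_0$. We construct chains $\sigma_j$, each extending its predecessor, together with $c_j\in X$, $a_j\in X^*$, $V_j\in\mathbb R$ and $\delta_j,\gamma_j>0$, such that
$$\|a_{j+1}-a_j\|\le2\beta_j,\qquad\|c_{j+1}-c_j\|\le\delta_j/2,\qquad\delta_{j+1}\le\delta_j/2.\tag{3.4}$$
Let $\mathcal R_j$ consist of $\sigma_j$ and those extensions of $\sigma_j$ in which every added move has $\|a-a_j\|+\beta\le4\beta_j$ and every added state has $u\in\mathbb B_{\delta_j}(c_j)$. Define
$$\psi_j(w):=\beta_j\|w-c_j\|-\langle a_j,w-c_j\rangle-V_j,\qquad\Psi_j(\sigma):=E(\sigma)+\psi_j(u(\sigma)).$$
We require that $\mathcal R_j\subset\mathcal R_0$ and
$$\Psi_j(\sigma)\ge\tfrac{\beta_j}2\|u(\sigma)-c_j\|\quad\text{for all }\sigma\in\mathcal R_j,\tag{3.5}$$
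$$\Psi_j(\sigma_j)<\gamma_j=\beta_j\delta_j/4,\qquad V_j+\gamma_j+\|a_j\|\delta_j\le\alpha+\eta.\tag{3.6}$$
For $j=0$ take the chain consisting of the initial state, $c_0:=u_0$, $a_0:=0$ and $V_0:=-5r$. All points of $\mathbb B_{\delta_0}(c_0)$ have norm at most $2$. Hence (3.5) follows from (3.2), and (3.6) follows from the choice of constants.

Suppose that level $j$ has been constructed. By (3.2), (3.5) and (3.6), every $\sigma\in\mathcal R_j$ with $\Psi_j(\sigma)<\gamma_j$ satisfies
$$\|u(\sigma)-c_j\|<\delta_j/2,\qquad E(\sigma)<\alpha+\eta,\qquad A(\sigma)<\gamma_0.\tag{3.7}$$
Let $\underline\varepsilon$ be half of the last tolerance in $\sigma_j$. Take $\bar\theta$ and $\bar d$ from Proposition 3.2, and fix $\theta\in(0,\bar\theta]$ with $\theta\bar d\le\delta_j/2$ and $\theta\bar d^{3/2}\le1$. By (3.4) we have $\|a_j\|+\beta_j\le4\beta_0\le R$. Extend $\sigma_j$ by moves with this $\theta$ and the control $(a_j,\beta_j)$ until the tolerance falls below $\underline\varepsilon$.

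Each move keeps the chain in $\mathcal R_j$ and keeps $\Psi_j<\gamma_j$. Indeed, if this is true before a move, then (3.7) shows that afterwards $u\in\mathbb B_{\delta_j}(c_j)$ and $A\le\gamma_0+1$. Thus $\|n\|\le R$ by (3.3), and $\Psi_j$ has not increased by (c).

Let $\sigma_j'$ be the resulting chain, and let $\mathcal R_j'$ be the set of members of $\mathcal R_j$ that begin with $\sigma_j'$. Let $\phi$ be the l.s.c. hull of the function
$$w\mapsto\inf\{E(\sigma)\mid\sigma\in\mathcal R_j',\ u(\sigma)=w\}.$$
Then $\phi+\psi_j\ge\frac{\beta_j}2\|\cdot-c_j\|$ and $\inf(\phi+\psi_j)<\gamma_j$. Lemma 2.4(ii) with $\nu=\beta_j$ gives $c_{j+1}$ and $a_{j+1}\in\widehat\partial\phi(c_{j+1})$ with
$$(\phi+\psi_j)(c_{j+1})<\gamma_j,\qquad\|a_{j+1}-a_j\|\le2\beta_j.$$
As in (3.7), we get $\|c_{j+1}-c_j\|<\delta_j/2$ and $V_{j+1}:=\phi(c_{j+1})<\alpha+\eta$. Choose $\delta_{j+1}\le\delta_j/2$ so small that the last inequality in (3.6) holds at level $j+1$ and
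$$\phi(w)\ge V_{j+1}+\langle a_{j+1},w-c_{j+1}\rangle-\tfrac{\beta_{j+1}}2\|w-c_{j+1}\|\quad\text{on }\mathbb B_{\delta_{j+1}}(c_{j+1}).\tag{3.8}$$
By the definition of the l.s.c. hull, some $\sigma_{j+1}\in\mathcal R_j'$ satisfies $u(\sigma_{j+1})\in\mathbb B_{\delta_{j+1}}(c_{j+1})$ and $\Psi_{j+1}(\sigma_{j+1})<\gamma_{j+1}$. Conditions (3.4) imply $\mathcal R_{j+1}\subset\mathcal R_j'$, so (3.8) yields (3.5) at level $j+1$. The induction is complete.

*Step 4: convergence of the normals.* The chains $\sigma_j$ form one infinite sequence of states. The tolerance is at least halved at each level, so $\varepsilon_i\to0$ and hence $\sum\theta_i=\infty$. By (3.7) we have $\sum\theta_id_i^{3/2}\le\gamma_0$. The vectors $u_i$ eventually lie in each of the nested balls $\mathbb B_{\delta_j}(c_j)$. Hence they converge to some $u\in X$ with $\|u-w_0\|\le\eta$.

The controls converge to $(u^*,0)$, where $u^*:=\lim a_j$. Given $\nu>0$, choose $C_\nu$ with $3d^{1/2}+rd\le\nu+C_\nu d^{3/2}$ for all $d\ge0$. By (b), for large $i$,
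$$\|u_{i+1}^*-u^*\|\le(1-2\theta_i)\|u_i^*-u^*\|+4\theta_i\nu+2C_\nu\theta_id_i^{3/2}.$$
The last terms are summable and $\sum\theta_i=\infty$, so $\limsup\|u_i^*-u^*\|\le2\nu$. Thus $n_i\to n:=(u,u^*)$, and $Q(n)\le\alpha+\eta$ by (3.7).

*Step 5: the limit is a regular normal.* Write $W_i=\mathbb B_{\varrho_i}(z_i)$. By (a), these balls shrink to a point $z\in G\cap W_0$ with $\|z-z_i\|\le\varepsilon_i\varrho_i$ for all $i$. Any $z'\in G\cap W_0$ other than $z$ lies in $W_i\setminus W_{i+1}$ for some $i$, and $i\to\infty$ as $z'\to z$. For this $i$ we have
$$\|z-z_{i+1}\|\le\varepsilon_{i+1}\|z'-z_{i+1}\|,\qquad\text{and so}\qquad\|z'-z_{i+1}\|\le2\|z'-z\|.$$
Since $n_i$ is a $2\varepsilon_i$-normal at $z_{i+1}$ on $W_i$, we conclude that
$$[n,z'-z]\le2\big(2\varepsilon_i+\|n-n_i\|+\varepsilon_{i+1}\|n\|\big)\|z'-z\|=o(\|z'-z\|).$$
This proves (3.1) and the theorem. △

## 4 Second-Order Characterizations of Tilt Stability

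We begin with necessary conditions, which need no assumption on the space. The passage from smoothness of a conjugate function to quadratic growth in (ii) follows [11, Theorem 3.1].

**Proposition 4.1 (necessary conditions in Banach spaces).** *Let $X$ be a Banach space, and let $f$ be l.s.c. and prox-regular at $\bar x$ for $0$. Suppose that $\bar x$ is a tilt-stable local minimizer with modulus $\kappa$. Then:*

**(i)** *$G$ coincides near $\bar z$ with the set of pairs $(M_\gamma(v),v)$;*

**(ii)** *$D(z,y)\ge\frac1{2\kappa}\|y-x\|^2$ for all $z\in G$ near $\bar z$ and all $y$ near $\bar x$;*

**(iii)** *$\langle u,u^*\rangle\ge\kappa^{-1}\|u\|^2$ for all $z\in G$ near $\bar z$, $u\in X^{**}$ and $u^*\in\breve\partial^2f(z)(u)$.*

**Proof.** Let $M:=M_\gamma$ be Lipschitz with constant $\kappa$ on an open ball $V$ around $0$. The function
$$g(v):=\sup\{\langle v,x\rangle-f(x)\mid x\in\mathbb B_\gamma(\bar x)\}$$
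is finite, convex and weak* l.s.c., and $M$ is a continuous selection of $\partial g$ on $V$. Hence $\nabla g=M$ on $V$, and
$$0\le g(v')-g(v)-\langle v'-v,M(v)\rangle\le\tfrac\kappa2\|v'-v\|^2\quad\text{for }v,v'\in V.\tag{4.1}$$

For small $v$, the point $M(v)$ is interior to $\mathbb B_\gamma(\bar x)$, so $v\in\widehat\partial f(M(v))$. Moreover, $f(M(v))=\langle v,M(v)\rangle-g(v)\to f(\bar x)$ as $v\to0$. Therefore $(M(v),v)\in G$.

Conversely, take $z\in G$ near $\bar z$. By weak* compactness, the function $v'\mapsto g(v')-\langle v',x\rangle+\frac1{2r}\|v'-v\|^2$ has a minimizer $v'$. Comparing it with $v$ gives $\|v'-v\|\le2r\|M(v)-x\|$. Hence $v'\in V$, and $x':=M(v')$ is near $\bar x$. The optimality condition $r(x-x')\in\partial(\frac12\|\cdot\|^2)(v'-v)$ means that
$$\|v'-v\|=r\|x-x'\|,\qquad\langle v'-v,x'-x\rangle=-r\|x-x'\|^2.$$
On the other hand, $D(z',x)\ge0$ by the definition of $M$. So (2.1) and (2.2) give $\langle v'-v,x'-x\rangle\ge-\frac r2\|x-x'\|^2$. It follows that $x'=x$ and $v'=v$, which proves (i).

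For (ii), let $x=M(v)$ and choose $p\in X^*$ with $\|p\|=\|y-x\|/\kappa$ and $\langle p,y-x\rangle=\|y-x\|^2/\kappa$. Then $v+p\in V$, and (4.1) gives
$$f(y)\ge\langle v+p,y\rangle-g(v+p)\ge f(x)+\langle v,y-x\rangle+\tfrac1{2\kappa}\|y-x\|^2.$$

For (iii), put $h(p):=g(v+p)-g(v)-\langle p,M(v)\rangle$. By (i), the inclusion $u^*\in\breve\partial^2f(z)(u)$ implies $\langle u^*,\nabla h(p)\rangle\le\langle u,p\rangle+o(\|p\|)$. For fixed $p$ and $t\downarrow0$ we get from (4.1) that
$$\begin{aligned}0\le h(tp+tu^*)&=h(tp)+\int_0^t\langle u^*,\nabla h(tp+su^*)\rangle\,ds\\&\le t^2\Big(\tfrac\kappa2\|p\|^2+\langle u,p\rangle+\tfrac12\langle u,u^*\rangle\Big)+o(t^2).\end{aligned}$$
Dividing by $t^2$, letting $t\downarrow0$ and taking the infimum over $p\in X^*$ gives (iii). △

Part (i) shows, incidentally, that the restriction $r<\kappa^{-1}$ imposed in [11, Theorem 4.2] outside Hilbert spaces is unnecessary. We now come to the main result.

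**Theorem 4.2 (second-order characterization of tilt stability in Asplund spaces).** *Let $X$ be an Asplund space, let $f$ be l.s.c. and prox-regular at $\bar x$ for $0\in\partial f(\bar x)$, and let $\kappa>0$. The following assertions are equivalent:*

**(i)** *The point $\bar x$ is a tilt-stable local minimizer of $f$ with modulus $\kappa$.*

**(ii)** *For some $\delta\in(0,\bar\delta]$ we have $D(z,y)\ge\frac1{2\kappa}\|y-x\|^2$ whenever $z\in G_\delta$ and $\|y-\bar x\|<\delta$.*

**(iii)** *For some $\delta\in(0,\bar\delta]$ we have $\langle u,u^*\rangle\ge\kappa^{-1}\|u\|^2$ whenever $z\in G_\delta$, $u\in X^{**}$ and $u^*\in\breve\partial^2f(z)(u)$.*

**(iv)** *Assertion* (iii) *holds with $u$ restricted to $X$.*

*In this case the exact Lipschitzian bound of $M_\gamma$ at $0$ is, with the convention $0/0=0$,*
$$\operatorname{lip}M_\gamma(0)=\inf_{0<\delta\le\bar\delta}\ \sup\Big\{\frac{\|u\|^2}{\langle u^*,u\rangle}\ \Big|\ z\in G_\delta,\ u\in X,\ u^*\in\breve\partial^2f(z)(u)\Big\}.\tag{4.2}$$

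**Proof.** By Proposition 4.1, (i) implies (ii) and (iii), and (iii) trivially implies (iv). Each of (ii) and (iv) implies
$$\mu(z)\ge\kappa^{-1}\quad\text{for all }z\in G_\delta.\tag{4.3}$$
For (ii) this is immediate, and for (iv) it follows from Theorem 3.3. It remains to derive (i) from (4.3).

Fix $\kappa'>\kappa$. Since $\mu(\bar z)>1/\kappa'$, assertion (ii) holds with $\kappa'$ and some $\delta'\le\delta$. By (2.2) we then have
$$\|x'-x\|\le\kappa'\|v'-v\|\quad\text{for all }z,z'\in G_{\delta'}.\tag{4.4}$$
Take $\gamma\in(0,\delta')$ and a small $v$. Let $\varphi(y):=f(y)-f(\bar x)-\langle v,y-\bar x\rangle$ on $\mathbb B_\gamma(\bar x)$ and $\varphi:=\infty$ elsewhere. Then $\varphi(\bar x)=0$ and
$$\varphi(y)\ge\tfrac1{2\kappa'}\|y-\bar x\|^2-\|v\|\,\|y-\bar x\|.$$
Hence every minimizing sequence $x_k$ of $\varphi$ satisfies
$$\limsup\|x_k-\bar x\|\le2\kappa'\|v\|,\qquad\limsup|f(x_k)-f(\bar x)|\le2\kappa'\|v\|^2.\tag{4.5}$$
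Lemma 2.4(ii) provides such a sequence together with $p_k\in\widehat\partial\varphi(x_k)$, $p_k\to0$. By (4.5), $(x_k,v+p_k)\in G_{\delta'}$ for large $k$. Thus $x_k$ is a Cauchy sequence by (4.4), and its limit minimizes $\varphi$.

Again by (4.5), every minimizer $x$ of $\varphi$ satisfies $(x,v)\in G_{\delta'}$. So (4.4) shows that $M_\gamma$ is single-valued and Lipschitz on an open ball $V$ around $0$, with $M_\gamma(0)=\bar x$.

Now apply (4.3) at $(M_\gamma(v),v)$ for each $v\in V$. Together with (2.2), it shows that the exact Lipschitzian bound of $M_\gamma$ at $v$ is at most $\kappa$. Since $V$ is convex, $M_\gamma$ is Lipschitz on $V$ with constant $\kappa$. This proves (i).

By Proposition 4.1(i), the mapping $M_\gamma$ near $0$ is the same for all $\gamma$ as in Definition 2.1. Formula (4.2) therefore follows from the equivalence of (i) and (iv) for every $\kappa>0$. △

If $X$ is Hilbert and $f$ is subdifferentially continuous at $\bar x$ for $0$, then the equivalence (i)$\Leftrightarrow$(iv) and formula (4.2) are those of [11, Theorem 4.3]. Prox-regularity cannot simply be omitted even for $X=\mathbb R$; see [6, Section 8].

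**Example 4.3 (tilt stability in $c_0$).** The space $X=c_0$ is Asplund, while $X\times X^*=c_0\times\ell_1$ is not. The function $f(x):=\frac12\sum x_k^2\in[0,\infty]$ is convex and l.s.c. on $c_0$, and $\operatorname{gph}\partial f=\{(v,v)\mid v\in\ell_1\}$. Hence $u^*\in\breve\partial^2f(z)(u)$ if and only if $u=u^*\in\ell_1$. Formula (4.2) gives the exact bound $\sup\|u\|_\infty^2/\|u\|_2^2=1$ at $\bar x=0$, in agreement with $M_\gamma(v)=v$ for small $v$.

## 5 Failure of the Characterization Outside Asplund Spaces

We use the following consequence of Stegall's theorem [17, Theorem 1]. Let $Y$ be a separable Banach space with nonseparable dual. Then there are nonempty subsets $\Delta_t$ of the unit sphere of $Y^*$ and vectors $y_t\in Y$, indexed by the finite words $t$ in the letters $0$ and $1$, such that $\Delta_t$ is the disjoint union of $\Delta_{t0}$ and $\Delta_{t1}$, and
$$\|y_t\|\le\tfrac{13}{12},\qquad|\langle k,y_t\rangle-\mathbf 1_{\Delta_t}(k)|\le\tfrac1{12}\quad\text{for all }k\in\Delta_\emptyset.\tag{5.1}$$

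**Theorem 5.1 (a counterexample in every non-Asplund space).** *Let $X$ be a Banach space that is not Asplund. Then there is an l.s.c. function $f$ on $X$ with $0\in\partial f(0)$ that is prox-regular and subdifferentially continuous at $0$ for $0$ and satisfies*
$$\breve\partial^2f(z)(u)=\emptyset\quad\text{for all }z\in G\text{ and }u\in X\setminus\{0\},$$
*although $0$ is not a local minimizer of $f$.*

**Proof.** Choose a closed separable subspace $Y\subset X$ with nonseparable dual, and take $\Delta_t$ and $y_t$ as above. Enumerate as $(\rho_i,\xi_i,\zeta_i)$, $i\in\mathbb N$, all triples of the following kind: $\rho_i$ is a positive rational, $\xi_i$ belongs to a fixed countable dense subset of the unit ball of $Y$, and $\zeta_i$ belongs to a fixed countable symmetric subset of the unit ball of $Y^*$ that norms $Y$.

*Step 1: a tree in $Y\times Y^*$.* Let $T$ be the tree of finite sequences of pairs $(i,\pm)$. Assign to its root the empty word $\omega(\emptyset)$ and the values $x=0$, $v=0$, $\phi=0$. For the children $(s,i,\pm)$ of a vertex $s$, put $t:=\omega(s)1^i0$ and
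$$\omega(s,i,+):=t0,\qquad\omega(s,i,-):=t1,\qquad e(s,i,\pm):=\pm(y_{t0}-y_{t1})+\tfrac1{12}\xi_i .$$
For $s'=(s,i,\pm)$ define
$$x(s'):=x(s)+\rho_ie(s'),\qquad v(s'):=v(s)+\rho_i\zeta_i,\qquad\phi(s'):=\phi(s)+\langle v(s),x(s')-x(s)\rangle .$$
Give the edge from $s$ to $s'$ the length $\rho_i$, and let $d$ be the resulting path metric on $T$.

The sets $\Delta_{\omega(s)}$ decrease along branches and are disjoint for incomparable vertices. By (5.1) we have $\|e(s')\|\le3$ and, for $k\in\Delta_\emptyset$,
$$\langle k,e(s')\rangle\ge\tfrac34\ \text{ if }k\in\Delta_{\omega(s')},\qquad\langle k,e(s')\rangle\le\tfrac14\ \text{ otherwise}.$$
Let $s_1\ne s_2$ have distances $L_1\ge L_2$ from their last common ancestor, and pick $k\in\Delta_{\omega(s_1)}$. Then
$$\|x(s_1)-x(s_2)\|\ge\langle k,x(s_1)-x(s_2)\rangle\ge\tfrac34L_1-\tfrac14L_2\ge\tfrac14d(s_1,s_2).$$
Summing along the path between any two vertices gives
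$$\|v(s_1)-v(s_2)\|\le d(s_1,s_2),\qquad|\phi(s_1)-\phi(s_2)-\langle v(s_2),x(s_1)-x(s_2)\rangle|\le3d(s_1,s_2)^2.$$
Thus $v$ and $\phi$ may be regarded as functions on $x(T)$. They extend continuously to its closure $S\subset Y$, and for $x,x'\in S$ we have
$$\|v(x')-v(x)\|\le4\|x'-x\|,\qquad|\phi(x')-\phi(x)-\langle v(x),x'-x\rangle|\le48\|x'-x\|^2.\tag{5.2}$$

*Step 2: absence of normals.* We claim that for all $x\in S$, $u\in Y$ and $u^*\in Y^*$,
$$\limsup_{x'\to x,\ x'\in S}\frac{\langle u^*,x'-x\rangle-\langle v(x')-v(x),u\rangle}{\|x'-x\|+\|v(x')-v(x)\|}\ge\frac N8,\qquad N:=\frac{\|u^*\|}{12}+\|u\|.\tag{5.3}$$
We may assume that $N>0$. Choose $\xi$ and $\zeta$ from the fixed countable sets with $\frac1{12}\langle u^*,\xi\rangle-\langle\zeta,u\rangle\ge N/2$. For a small rational $\rho>0$, take a vertex $s$ with $\|x(s)-x\|\le\rho^2$. Let $s'$ be the child of $s$ with triple $(\rho,\xi,\zeta)$ and with the sign for which $\langle u^*,\pm(y_{t0}-y_{t1})\rangle\ge0$. At $x'=x(s')$ the numerator in (5.3) is at least $N\rho/2-O(\rho^2)$, and the denominator is at most $4\rho+O(\rho^2)$. Letting $\rho\downarrow0$ proves the claim.

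*Step 3: the function.* Put $f:=\phi$ on $S$ and $f:=\infty$ on $X\setminus S$. This function is l.s.c. and is continuous on its domain. By (5.2), every extension of $v(x)$ to $X$ belongs to $\widehat\partial f(x)$. Conversely, if $p\in\widehat\partial_\varepsilon f(x)$, then (5.2) and (5.3) with $u=0$ and $u^*=p|_Y-v(x)$ give $\|p|_Y-v(x)\|\le96\varepsilon$. Since $v$ is continuous, both conventions for the limiting subdifferential yield
$$\operatorname{gph}\partial f=\{(x,p)\in S\times X^*\mid p|_Y=v(x)\}.$$
Hence $0\in\partial f(0)$, and $f$ is subdifferentially continuous and, by (5.2), prox-regular at $0$ for $0$.

Let $u^*\in\breve\partial^2f(x,p)(u)$ with $u\in X$. Varying $p$ by elements of $Y^\perp$ shows that $u\in Y$. By the Hahn–Banach theorem, each $x'\in S$ admits $p'\in\partial f(x')$ with $\|p'-p\|=\|v(x')-v(x)\|$. Therefore the upper limit in (5.3) for the pair $(u,u^*|_Y)$ is nonpositive, and so $u=0$.

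Finally, there are children $s$ of the root with $v(s)\ne0$ and $x(s)$ arbitrarily close to $0$. For these, $f(x(s))=0=f(0)$. If $0$ were a local minimizer, then such a point $x(s)$ would be one as well. This contradicts $0\notin\partial f(x(s))$. △

Combining Theorems 4.2 and 5.1 gives the result announced in the title.

**Corollary 5.2 (exact range of validity).** *A Banach space $X$ is Asplund if and only if assertions* (i) *and* (iv) *of Theorem* 4.2 *are equivalent for every $\kappa>0$ and every l.s.c. function $f$ on $X$ that is prox-regular and subdifferentially continuous at a point $\bar x$ for $0\in\partial f(\bar x)$.*

**Remark 5.3 (directions from the bidual).** Corollary 5.2 concerns directions $u\in X$, as in the statement of [11, Theorem 4.3]. The stronger test (iii) of Theorem 4.2 also fails to be sufficient in at least one Banach space.

To see this, let the index $i$ in the tree $T$ range over $[0,1]$. Let $h_s\in\ell_\infty(T)$ be the characteristic function of the set formed by $s$ and its descendants, and let $X=Y$ be the closed span of these functions. On each level of $T$ the functions $h_s$ have disjoint supports, so every functional vanishes on all but countably many $h_s$. Hence $X$ and $X^*$ have the cardinality of the continuum, and $(\xi_i,\zeta_i)$ can be made to range over the whole unit balls. Put
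$$e(s,i,\pm):=\pm(h_{(s,i,+)}-h_{(s,i,-)})+\tfrac1{12}\xi_i,$$
and use evaluation at $s_1$ in place of $k$. The proof above then goes through, and (5.3) holds for all $u\in X^{**}$.

We do not know whether test (iii) fails in every non-Asplund space. Nor do we know whether the Asplund assumption is needed when $f$ is convex.

## 6 Appendix: Technical Lemmas

The lemmas below use only Section 2 and Definition 3.1. The first adds a global one-sided estimate to the fuzzy sum rule by means of the standard Lipschitz regularization.

**Lemma 6.1 (fuzzy sum rule with a global estimate).** *Let $Y$ be Asplund, and let $B\subset Y$ be a closed ball centered at $y_0$. Let $\varphi$ be l.s.c. with $y_0\in\operatorname{dom}\varphi\subset B$, and let $\psi$ be convex and Lipschitz on $B$ with constant $\lambda$. Suppose that $y_0$ minimizes $\varphi+\psi$ on $B$. Then for every small $\nu>0$ the conclusion of Lemma* 2.4(i) *holds with a point $y_1$ that also satisfies*
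$$\varphi(y)\ge\varphi(y_1)-(\lambda+2\nu)\|y-y_1\|\quad\text{for all }y\in Y.$$

**Proof.** Put $\lambda':=\lambda+2\nu$ and $\tilde\varphi(y):=\inf_{y'}\{\varphi(y')+\lambda'\|y-y'\|\}$. On $B$ we have $\tilde\varphi+\psi\ge(\varphi+\psi)(y_0)$. Hence $\tilde\varphi$ is finite and Lipschitz with constant $\lambda'$, and $\tilde\varphi\le\varphi$ with equality at $y_0$. Lemma 2.4(i), applied to $\tilde\varphi+\psi$, gives $p\in\widehat\partial\tilde\varphi(y_1)$ with $\|p\|\le\lambda+\nu<\lambda'$.

Suppose that $\tilde\varphi(y_1)<\varphi(y_1)$. By lower semicontinuity, a minimizing sequence in the definition of $\tilde\varphi(y_1)$ eventually stays at a positive distance from $y_1$. Moving from $y_1$ toward its terms shows that
$$\inf_{\|y-y_1\|=t}\tilde\varphi(y)\le\tilde\varphi(y_1)-\lambda't\quad\text{for small }t>0,$$
which contradicts $\|p\|<\lambda'$. Thus $\tilde\varphi(y_1)=\varphi(y_1)$. Both $p\in\widehat\partial\varphi(y_1)$ and the global estimate now follow from $\tilde\varphi\le\varphi$. △

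The next lemma is a mean value argument in the spirit of Clarke and Ledyaev [2].

**Lemma 6.2 (approximate normals bound second-order quotients).** *Let $X$ be Asplund, and let $n=(u,u^*)$ be an $\varepsilon$-normal at $z\in G$ with $0<\varepsilon\le1$. Then for every sufficiently small $\tau>0$ there is $w\in\mathbb B_{2\varepsilon}(u)$ such that*
$$D(z,x-\tau w)\le\tau^2\big(Q(n)+\varepsilon(\|n\|+2)\big).$$

**Proof.** Put $F(y):=D(z,x+y)$ and $c:=Q(n)+\varepsilon(\|n\|+1)$. Choose $\varrho>0$ so small that the following two properties hold. First, $F(y)\ge-\frac r2\|y\|^2$ for $\|y\|\le\varrho$. Second, whenever $p\in\widehat\partial F(y)$ and $\|y\|,\|p\|,|F(y)|\le\varrho$, the pair $(x+y,v+p)$ lies in $G$ and satisfies
$$-\langle p,u\rangle-\varepsilon\|p\|\le-\langle u^*,y\rangle+\varepsilon\|y\|.$$
On the Asplund space $X\times\mathbb R$ define
$$\varphi(y,t):=F(y)-ct^2-\tfrac{\varepsilon\tau}2t\quad\text{for }\|y\|\le\varrho/r,\ 0\le t\le\tau,$$
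with $\varphi:=\infty$ elsewhere, and
$$\psi(y,t):=\tfrac{3\varrho}4\max\{\|y+tu\|-\varepsilon t,\,0\}.$$
The sum is bounded below and vanishes at the origin. Lemma 2.4(ii) gives a point $(y,t)$ with $(\varphi+\psi)(y,t)<\varepsilon\tau^2/2$, a pair $(p,s')\in\widehat\partial\varphi(y,t)$, and a subgradient $(\xi,s)$ of $\psi$ at some point, such that $\|p+\xi\|\le\tau^2$ and $|s+s'|\le\tau^2$.

Put $e:=\max\{\|y+tu\|-\varepsilon t,0\}$. Then $\|y\|\le e+O(\tau)$ and $F(y)+\frac{3\varrho}4e\le O(\tau^2)$. The bound $F(y)\ge-\frac\varrho2\|y\|$ gives $e=O(\tau)$, and hence $\|y\|=O(\tau)$. The bound $F(y)\ge-\frac r2\|y\|^2$ then gives
$$F(y)=O(\tau^2),\qquad\|y+tu\|\le\varepsilon t+O(\tau^2).$$
If $t=\tau$, then $w:=-y/\tau$ has the required properties.

Suppose that $t<\tau$. Then $p\in\widehat\partial F(y)$ and $s'\le-2ct-\varepsilon\tau/2$. The function $\psi$ does not increase in any direction $(-u+\varepsilon b,1)$ with $\|b\|\le1$, so $s\le\langle\xi,u\rangle-\varepsilon\|\xi\|$. Also $\|\xi\|\le3\varrho/4$, and thus $\|p\|\le\varrho$. Consequently
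$$\begin{aligned}2ct+\tfrac{\varepsilon\tau}2&\le-\langle p,u\rangle-\varepsilon\|p\|+O(\tau^2)\\&\le-\langle u^*,y\rangle+\varepsilon\|y\|+O(\tau^2)\le2ct+O(\tau^2),\end{aligned}$$
which is impossible for small $\tau$. △

The last lemma is the averaging step.

**Lemma 6.3 (improving an approximate normal).** *Let $X$ be Asplund, and let $(z,n,\varepsilon,W)$ be a state with $W=\mathbb B_\varrho(z)$. Let $P\colon X\to\mathbb R$ be convex and bounded on bounded sets, and let $m\in\mathbb R$ and $L>0$ satisfy*
$$P(w)\ge m+\tfrac r2\|w\|^2+\|w\|-L\quad\text{for all }w\in X.\tag{6.1}$$
*Suppose that $y\in X$ and $\tau>0$ satisfy*
$$\|y-\bar x\|<\bar\delta,\qquad5L\tau<\varepsilon\varrho,\qquad\tau^{-2}D(z,y)+P\big((x-y)/\tau\big)<m.$$
*Then for every $\theta\in(0,1]$ there are $z_+\in G$ with $\|z_+-z\|\le5L\tau/\varepsilon$ and $\hat n=(\hat u,\hat u^*)\in X\times X^*$ such that:*

**(a)** *$-\hat u^*\in\partial P(\hat u)$, $Q(\hat n)+P(\hat u)<m$, and $P(\hat u)<m+\frac r2\|\hat u\|^2$, whence $\|\hat u\|<L$;*

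**(b)** *$(1-\theta)n+\theta\hat n$ is a $(1-\theta/2)\varepsilon$-normal at $z_+$;*

**(c)** *$n$ is a $2\varepsilon$-normal at $z_+$ on $W$, provided that $\theta\le c\varepsilon$. Here $c>0$ depends only on $r$, $L$, and upper bounds for $\|n\|$, $|m|$ and $\sup\{|P(w)|\mid\|w\|\le L+2\}$.*

**Proof.** The letter $C$ denotes constants that depend only on the quantities listed in (c). In particular, $P$ is Lipschitz with constant $C$ on $\mathbb B_{L+1}(0)$.

*Step 1: a variational problem.* On $(G\cap W)\times(0,\tau]$ define the continuous functions
$$H(z'):=\varepsilon\|z'-z\|-[n,z'-z]\ge0,\qquad\Lambda(z',t):=\frac{D(z',y)}t+tP\Big(\frac{x'-y}t\Big)-mt,$$
$$\Phi(z',t):=(1-\theta)H(z')+\theta\Lambda(z',t)+\tfrac{\theta\varepsilon}4\|z'-z\|.$$
By (2.1) and (6.1) we have $\Lambda(z',t)\ge-Lt$. By assumption, $\Lambda(z,\tau)=-\omega\tau$ for some $\omega>0$. The set where $\Phi\le\Phi(z,\tau)$ is complete, because $t\ge\omega\tau/L$ on it.

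Fix $\eta>0$ with $\eta\le\theta\varepsilon/20$ and $\eta\le\theta\omega/6$. Ekeland's principle gives a point $(z_1,t_1)$ of this set such that, on the whole domain,
$$\Phi(z',t)+\eta\big(\|z'-z_1\|+|t-t_1|\big)\ge\Phi(z_1,t_1).\tag{6.2}$$
Put $w_1:=(x_1-y)/t_1$ and $q:=D(z_1,y)/t_1^2$. From $\Phi(z_1,t_1)\le-\theta\omega\tau$ we obtain
$$q+P(w_1)-m\le-\omega,\qquad\|z_1-z\|\le4L\tau/\varepsilon,\qquad(1-\theta)H(z_1)\le\theta Lt_1.\tag{6.3}$$
Since $q\ge-\frac r2\|w_1\|^2$, it follows that
$$P(w_1)\le m+\tfrac r2\|w_1\|^2-\omega,\qquad\|w_1\|<L,\qquad|q|\le C.\tag{6.4}$$

*Step 2: linearization.* By (2.2) and (2.3),
$$\frac{D(z',y)}t=qt_1+\langle v'-v_1,w_1\rangle-q(t-t_1)+O\big(\|z'-z_1\|^2+|t-t_1|^2\big).$$
Choose $\varrho_1\in(0,t_1/2)$ so small that the following hold:

- $W_1:=\mathbb B_{\varrho_1}(z_1)\subset W$;
- the remainder above is at most $\eta(\|z'-z_1\|+|t-t_1|)$ for $z'\in G\cap W_1$ and $t\in I:=[t_1-\varrho_1,t_1]$;
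- $\|(x'-y)/t\|\le L+1$ on $B:=\mathbb B_{2\varrho_1}(x_1,t_1)\subset X\times\mathbb R$.

Put $u_1:=(1-\theta)u+\theta w_1$ and $\varepsilon_1:=(1-\frac34\theta)\varepsilon+3\eta$, and define
$$\chi(z'):=\varepsilon_1\|z'-z_1\|-[(u_1,u^*),z'-z_1],$$
$$\psi(x',t):=\theta\Big(\langle u^*,x'\rangle+tP\Big(\frac{x'-y}t\Big)-(m+q)t\Big)+2\eta|t-t_1|.$$
The function $\psi$ is convex and Lipschitz on $B$ with constant $C\theta$. Inequality (6.2) implies
$$\chi(z')+\psi(x',t)-\psi(x_1,t_1)\ge\eta\|z'-z_1\|\quad\text{on }(G\cap W_1)\times I.\tag{6.5}$$

*Step 3: elimination of the dual variable.* For $t\in I$ let
$$\varphi(x',t):=\min\{\chi(x',v')\mid(x',v')\in G\cap W_1\},$$
with $\min\emptyset:=\infty$, and let $\varphi:=\infty$ for $t\notin I$. Since $u_1\in X$, the function $\chi$ is l.s.c. in the norm$\times$weak* topology. As $W_1$ is admissible, weak* compactness shows that the minimum is attained and that $\varphi$ is l.s.c. By (6.5), the point $(x_1,t_1)$ minimizes $\varphi+\psi$ on $B$, and $\varphi(x_1,t_1)=0$.

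Apply Lemma 6.1 in $X\times\mathbb R$ with a small $\nu\le\eta$. We get points $(x_2,t_2)$ and $(x_3,t_3)$ within distance $\nu$ of $(x_1,t_1)$, with $|\varphi(x_2,t_2)|\le\nu$, and a pair $(p,s)\in\widehat\partial\varphi(x_2,t_2)$ within distance $\nu$ of $-\partial\psi(x_3,t_3)$. Put $\hat u:=(x_3-y)/t_3$. The subgradients of $(x',t)\mapsto tP((x'-y)/t)$ at $(x_3,t_3)$ are the pairs $(\xi,P(\hat u)-\langle\xi,\hat u\rangle)$ with $\xi\in\partial P(\hat u)$. Thus for some such $\xi$ we have
$$\|p+\theta(u^*+\xi)\|\le\nu,\qquad s+\theta\big(P(\hat u)-\langle\xi,\hat u\rangle-m-q\big)\le3\eta.\tag{6.6}$$
Here $s\ge0$, because $\varphi(x_2,\cdot)$ is constant on $I$ and $t_2>t_1-\varrho_1$.

Put $\hat u^*:=-\xi$, and let $z_+=(x_2,v_2)$ attain the minimum defining $\varphi(x_2,t_2)$. As $\nu\downarrow0$ we have $\hat u\to w_1$ and, by (6.5), $z_+\to z_1$. We may therefore assume that $\|z_+-z_1\|\le\min\{\theta\varrho_1/2,\,L\tau/\varepsilon\}$. In particular, $\|z_+-z\|\le5L\tau/\varepsilon$.

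Relations (6.3) and (6.6) give
$$P(\hat u)+P(w_1)+\langle\hat u^*,\hat u\rangle-2m\le3\eta/\theta-\omega\le-\omega/2.$$
Together with (6.4), this proves (a) for small $\nu$.

For $z'\in G\cap W_1$ the definition of $\varphi$ gives
$$\varphi(x',t_2)-\varphi(x_2,t_2)\le\varepsilon_1\|z'-z_+\|-[(u_1,u^*),z'-z_+].\tag{6.7}$$
Hence $(u_1,u^*+p)$ is an $(\varepsilon_1+\eta)$-normal at $z_+$. For small $\nu$, this pair is within distance $\eta$ of $(1-\theta)n+\theta\hat n$, by (6.6). Since $\varepsilon_1+2\eta\le(1-\theta/2)\varepsilon$, assertion (b) follows.

*Step 4: proof of* (c). We may assume that $\theta\le\frac12$. By the global estimate in Lemma 6.1, the left-hand side of (6.7) is at least $-C\theta\|z'-z_+\|$. Since $\|u_1-u\|\le C\theta$, we get
$$[n,z'-z_+]\le(\varepsilon+C\theta)\|z'-z_+\|\quad\text{for all }z'\in G\cap W_1.\tag{6.8}$$
To treat the remaining points, we first show that
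$$[n,z'-z_1]\le(\varepsilon+C\theta)\|z'-z_1\|\quad\text{for all }z'\in G\cap W.\tag{6.9}$$
If $\|z'-z_1\|\ge t_1$, then $H(z')\ge0$ and (6.3) give
$$[n,z'-z_1]\le\varepsilon\|z'-z_1\|+H(z_1)\le(\varepsilon+2L\theta)\|z'-z_1\|.$$
If $\|z'-z_1\|\le t_1$, then $|\Lambda(z',t_1)-\Lambda(z_1,t_1)|\le C\|z'-z_1\|$ by (2.2) and (2.3). In this case (6.9) follows from (6.2) with $t=t_1$.

For $z'\in G\cap W$ outside $W_1$ we have $\|z_+-z_1\|\le\theta\|z'-z_1\|$. Thus (6.9) yields the inequality in (6.8) for these points as well, with a larger $C$. Choosing $c:=\min\{1,1/C\}$ proves (c). △
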